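\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LP}{\mathrm{LP}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Multidimensional Apportionment Beyond Rounding:\\ Optimal Deviations in Three Dimensions for Positive Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When seats are apportioned proportionally along three or more dimensions, such as districts, lists, and demographic groups, the prescribed seat totals cannot always be met. Cembrano, Correa, D\'iaz, and Verdugo showed that, if a linear program is feasible, deviations of $\alpha_i$ seats in dimension $i$ suffice whenever $\sum_{i=1}^d 1/(\alpha_i+2)\le 1$. We prove that, under an additional regularity assumption, the first dimension can be met exactly and the others only need $\sum_{i=2}^d 1/(\alpha_i+1)\le 1$. The assumption holds, in particular, for all feasible instances with positive votes and no upper bounds. For these instances our result settles the three-dimensional case: deviations $(0,1,1)$ always suffice, and a deviation vector can be guaranteed if and only if at most one of its entries is zero. The proof is topological and does not give an efficient algorithm. Without regularity we obtain two further improvements. The original condition also guarantees the exact house size, and, with three dimensions of which one has two elements, it is enough to move a single seat between two districts.
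\end{abstract}

\section{Introduction}

A divisor method turns votes into seats by multiplying them by a common factor and rounding. Balinski and Demange \cite{BD89} carried this idea over to two dimensions. With one factor per district and one per list, every district and every list can be given exactly its prescribed number of seats, called its \emph{marginal}. Electoral laws that also prescribe the representation of genders or ethnic groups call for further dimensions, and there exactness is lost. Cembrano, Correa, and Verdugo \cite{CCV22} showed that with three dimensions no choice of factors need meet all marginals. They also showed that one can come within $\alpha_i$ seats of every marginal of dimension $i$, provided that a linear relaxation is feasible and
\begin{equation}\label{eq:old}
\sum_{i=1}^d \frac{1}{\alpha_i+2}\le 1 .
\end{equation}
Cembrano, Correa, D\'iaz, and Verdugo \cite[Theorem 2]{CCDV24} extended this theorem to lower and upper bounds on the entries, and designed electoral methods for the Chilean Constitutional Convention around it.

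For $d=3$, the minimal solutions of \eqref{eq:old} are $(1,1,1)$, $(0,2,2)$, and $(0,1,4)$, up to order. A designer who must respect one dimension exactly thus pays heavily in the other two, considering that a Chilean district has between three and eight seats. We ask how much of this price is necessary.

\paragraph{Our contribution.}
Our main result, Theorem \ref{thm:main}, replaces \eqref{eq:old} by
\begin{equation}\label{eq:new}
\alpha_1=0 \qquad\text{and}\qquad \sum_{i=2}^d \frac{1}{\alpha_i+1}\le 1
\end{equation}
for instances that we call \emph{regular}. These include all feasible instances with positive votes, arbitrary lower bounds, and no upper bounds. They also include instances where lists skip districts or are removed by a threshold, as long as the available tuples of each district form a Cartesian product. Arbitrary zeros and bounds are allowed if the relaxation stays feasible when the marginals vary within the tolerated deviations.

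With one exact dimension, condition \eqref{eq:new} halves the common deviation in the others, from $2d-4$ to $d-2$. For positive votes and no upper bounds it subsumes \eqref{eq:old}, since the smallest entry of any solution of \eqref{eq:old} can be replaced by zero (Corollary \ref{cor:free}). For the same instances and $d=3$ it is optimal: the permutations of $(0,1,1)$ are precisely the minimal vectors that can be guaranteed (Theorem \ref{thm:three}).

Earlier proofs solve the relaxation once, keep its multipliers, and round its solution. We consider the optimal solutions for all marginals at once. They form a subdivision of a polytope, whose vertices we label by the marginals they violate. A Sperner-type lemma yields a cell that carries many labels relative to its dimension, and a counting argument shows that such a cell has a vertex with no violation.

We do not know whether regularity can be dropped. For arbitrary feasible instances, Theorem \ref{thm:all} gives two more elementary improvements. Under \eqref{eq:old}, the house size can be kept exact. With districts, lists, and two genders, the guarantee $(1,0,4)$ used in \cite{CCDV24} improves to $(1,0,0)$, with at most two districts affected.

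\paragraph{Further related work.}
Condition \eqref{eq:old} comes from iterative rounding in the style of Beck and Fiala \cite{BF81}. Cembrano, Moraga, and Verdugo \cite{CMV25} refined that approach to also bound the deviation from the house size. For large $d$, rounding does much better than \eqref{eq:old}. The proof of the Koml\'os conjecture by Guo, Fang, and Lu \cite{GFL26}, later sharpened in \cite{AS26}, leads to deviations $O(\sqrt d)$ in all dimensions, which is asymptotically smaller than our $d-2$. Our results concern the small values of $d$ that arise in elections; at $d=3$, the bound $3\sqrt{2\pi d}$ of \cite{GFL26} exceeds $13$.

Kir\'aly, Lau, and Singh \cite{KLS12} round a fractional matroid basis, with each element in at most $\Delta$ degree constraints, with error $2\Delta-1$. The error is $\Delta-1$ if the constraints are all upper bounds or all lower bounds. Our counting is related to theirs, and on regular instances we reach the one-sided value $\Delta-1=d-2$ on both sides simultaneously. Our topological lemma uses the classical method of acyclic carriers \cite{Mun84}. For proofs of Sperner-type results by chain maps, including polytopal versions, see \cite{DGMM19,Meu08}. The subdivision we use is a coherent subdivision in the sense of Billera and Sturmfels \cite{BS92}.

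\section{Preliminaries}\label{sec:prelims}

Let $d\ge2$, let $N_1,\dots,N_d$ be disjoint nonempty finite sets, and let $E=\prod_{i=1}^d N_i$. We call the elements of $N_1$ \emph{districts}, and $\NN$ includes zero. An \emph{instance} consists of votes $\calV\in\NN^E$, a house size $H\in\NN$, marginals $m_v\in\NN$ with $\sum_{v\in N_i}m_v=H$ for each $i$, and bounds $I\le U$ in $\NN^E$. Tuples without votes get no seats, so we require $I_e=U_e=0$ when $\calV_e=0$. For $x\in\RR^E$ and $v\in N_i$, let $(Ax)_v=\sum_{e:\,e_i=v}x_e$. The instance is \emph{feasible} if some real $x$ satisfies $I\le x\le U$ and $Ax=m$. This is the hypothesis of \cite[Theorem 2]{CCDV24}.

An integral $x$ with $I\le x\le U$ is \emph{proportional} if there are multipliers $\lambda_v>0$ such that the scaled votes $q_e=\calV_e\prod_{i=1}^d\lambda_{e_i}$ satisfy, for every $e\in E$,
\begin{equation}\label{eq:prop}
x_e>I_e\ \Longrightarrow\ q_e\ge x_e,\qquad\qquad x_e<U_e\ \Longrightarrow\ q_e\le x_e+1.
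\end{equation}
That is, $x_e$ is a Jefferson/D'Hondt rounding of $q_e$ truncated to $[I_e,U_e]$, as in \cite{CCDV24}. For $\alpha\in\NN^d$, an \emph{$\alpha$-approximate proportional apportionment} is a proportional $x$ with $|(Ax)_v-m_v|\le\alpha_i$ for all $i$ and all $v\in N_i$.

The elements of $T=\{(e,t)\in E\times\NN: I_e<t\le U_e\}$ are called \emph{units}. The unit $(e,t)$ stands for the $t$-th seat of $e$, and it \emph{passes through} $e_1,\dots,e_d$. For $z\in[0,1]^T$, put $x(z)_e=I_e+\sum_t z_{e,t}$. For a vector $y$ of marginals, consider the program
\[
\LP(y):\qquad \min\Big\{\sum_{(e,t)\in T} z_{e,t}\log(t/\calV_e)\ :\ z\in[0,1]^T,\ Ax(z)=y\Big\}.
\]
Its link with proportionality is known \cite{RZ07,GP08,CCV22,CCDV24}, and we recall the short proof.

\begin{lemma}\label{lem:dual}
If $z$ is optimal for $\LP(y)$ and $\bar z\in\{0,1\}^T$ agrees with $z$ wherever $z$ is integral, then $x(\bar z)$ is proportional. Conversely, if $x$ is proportional, then the indicator vector of the units $(e,t)$ with $t\le x_e$ is optimal for $\LP(Ax)$.
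\end{lemma}

\begin{proof}
Write the dual variables of the equations as $\log\lambda_v$. By complementary slackness, a feasible $z$ is optimal if and only if, for some $\lambda$, we have $z_{e,t}=1$ whenever $t<q_e$ and $z_{e,t}=0$ whenever $t>q_e$. This property passes from $z$ to $\bar z$. For a binary vector, it says exactly that the chosen units of each tuple form an initial segment and that \eqref{eq:prop} holds.
\end{proof}

We now define regularity. Let $N=N_2\cup\dots\cup N_d$. A vector $y\in\RR^N$ is read as a vector of marginals by setting $y_g=m_g$ for every district $g$. For any integral $U'\ge I$, possibly positive on tuples without votes, define the polytope
\[
M(U')=\big\{((Ax)_v)_{v\in N}\ :\ x\in\RR^E,\ I\le x\le U',\ (Ax)_g=m_g\text{ for all }g\in N_1\big\}.
\]
Let $B_\alpha$ be the set of $y\in\ZZ^N$ with $|y_v-m_v|\le\alpha_i$ for all $i\ge2$ and $v\in N_i$. An instance is \emph{$\alpha$-regular} if it is feasible and there is an integral $U'\ge U$ such that
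\begin{itemize}
\item[(R1)] $M(U')=M_2\times\dots\times M_d$ for some polytopes $M_i\subseteq\RR^{N_i}$, and
\item[(R2)] $M(U')\cap B_\alpha\subseteq M(U)$.
\end{itemize}
Informally, near $m$, fractional feasibility does not tie the dimensions $2,\dots,d$ to one another.

\begin{lemma}\label{lem:regular}
A feasible instance is $\alpha$-regular in each of the following cases.
\begin{itemize}
\item[(a)] For each district $g$ there are sets $N_i(g)\subseteq N_i$ such that $U_e\ge H$ for the tuples in $\{g\}\times N_2(g)\times\dots\times N_d(g)$, and $U_e=I_e$ for the other tuples of $g$.
\item[(b)] $\LP(y)$ is feasible for every $y\in B_\alpha$ that has total $H$ in each dimension and satisfies $y\ge AI$.
\end{itemize}
\end{lemma}

\begin{proof}
In case (a), take $U'=U$. District $g$ has $h_g=m_g-(AI)_g\ge0$ seats beyond its lower bounds, and may spread them over $\prod_{i\ge2}N_i(g)$ in any way. If $h_g>0$, this set is nonempty by feasibility. Product distributions show that the possible contributions of $g$ to the marginals form the set $h_g\prod_{i\ge2}\Delta(N_i(g))$, where $\Delta$ denotes the probability simplex. Hence $M(U)$ is a translate of a Minkowski sum of products, which is again a product.

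In case (b), take $U'_e=\max\{U_e,H\}$. The previous argument gives (R1). Every $y\in M(U')$ has total $H$ in each dimension and satisfies $y\ge AI$, which gives (R2).
\end{proof}

We call an instance \emph{positive} if $\calV_e>0$ and $U_e\ge H$ for all $e\in E$. By case (a), a feasible positive instance is $\alpha$-regular for every $\alpha$, whichever dimension is listed first. A positive instance with $I=0$ is always feasible, again by taking a product distribution.

\section{Theoretical Results}

Section \ref{sec:main} proves the main theorem, and Section \ref{sec:three} shows that it is optimal for positive instances in three dimensions. Section \ref{sec:all} treats instances that need not be regular.

\subsection{Proportional Apportionments with One Exact Dimension}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\alpha\in\NN^d$ satisfy $\alpha_1=0$ and $\sum_{i=2}^d1/(\alpha_i+1)\le1$. Then every $\alpha$-regular instance has an $\alpha$-approximate proportional apportionment. In particular, this apportionment assigns exactly $H$ seats.
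\end{theorem}

The proof rests on three lemmas, the first of which is topological. Let $M$ be a nonempty polytope in a Euclidean space $X$. For a nonempty face $G$ of $M$, including $G=M$, the \emph{normal cone} $\calN(G)$ is the set of $u\in X$ such that every point of $G$ maximizes $\langle u,\cdot\rangle$ over $M$. Let $\calK$ be a \emph{subdivision} of $M$, that is, a finite polytopal complex with union $M$. Suppose that each vertex $w$ of $\calK$ carries a finite, possibly empty, set $L(w)\subseteq X$ of \emph{labels}. For a cell $F$, let $L(F)$ be the union of the label sets of its vertices, and put
\[
C(F,G)=\cone L(F)+\calN(G),\qquad\text{where }\cone\emptyset=\{0\}.
\]

\begin{lemma}\label{lem:sperner}
There are a face $G$ of $M$ and a nonempty cell $F\subseteq G$ of $\calK$ such that $C(F,G)$ is a linear subspace of dimension $\dim F+\dim\calN(G)$.
\end{lemma}

\begin{proof}
Translate $M$ so that the origin is in its relative interior. Every normal cone contains the orthogonal complement of $\spn M$. After projecting the labels onto $\spn M$, we may therefore assume that $\dim M=\dim X=n$. The case $n=0$ is trivial, so let $n\ge1$. Then $\dim\calN(G)=n-\dim G$.

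We use augmented singular chains and reduced homology over $\mathbb F_2$, so that the empty space has homology in degree $-1$. If a convex cone $C$ is not a subspace, it contains some $u$ with $-u\notin C$, and $C\setminus\{0\}$ contracts to $u$ along straight lines. If $C$ is a subspace, then $C\setminus\{0\}$ has homology only in degree $\dim C-1$. Suppose that the lemma fails, and write $\delta(F,G)=\dim F+n-\dim G$. Then
\begin{equation}\label{eq:vanish}
\widetilde H_{\delta(F,G)-1}\big(C(F,G)\setminus\{0\}\big)=0\qquad\text{whenever }\emptyset\ne F\subseteq G.
\end{equation}

Consider the $\mathbb F_2$-vector space whose basis consists of the pairs $(F,G)$, where $G$ is a nonempty face of $M$ and $F\subseteq G$ is a cell. Here we allow $F=\emptyset$, which has dimension $-1$ and is the only facet of a point. Grade the pairs by $\delta$ and define
\[
\partial(F,G)=\sum_{F'\text{ facet of }F}(F',G)\ +\sum_{G':\ G\text{ facet of }G'}(F,G').
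\]
We have $\partial^2=0$. Indeed, an interval of length two in a face lattice has two middle elements, and each mixed term $(F',G')$ arises twice. Moreover, the cone of each pair in $\partial(F,G)$ is contained in $C(F,G)$.

We construct a chain map $\phi$ from this complex to the chains of $X\setminus\{0\}$, with $\phi(F,G)$ supported in $C(F,G)\setminus\{0\}$. Let $G^*$ be the face of the polar polytope $M^\circ$ conjugate to $G$. It has dimension $\delta(\emptyset,G)$, it lies in $\calN(G)\setminus\{0\}$, and its facets are conjugate to the faces that have $G$ as a facet. Let $\phi(\emptyset,G)$ be the sum of the top-dimensional simplices in the barycentric subdivision of $G^*$. For $G=M$, this is the generator in degree $-1$. On these pairs $\phi$ commutes with $\partial$. We treat the pairs with $F\neq\emptyset$ by increasing degree. The chain $\phi(\partial(F,G))$ is already defined and is a cycle of degree $\delta(F,G)-1$ in $C(F,G)\setminus\{0\}$. By \eqref{eq:vanish} it bounds a chain there, which we take as $\phi(F,G)$.

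Let $\gamma$ be the sum of all pairs with $\dim F=\dim G$. Only pairs $(F',G)$ with $\dim F'=\dim G-1$ can occur in $\partial\gamma$. Let $\dim G\ge1$. Either $F'$ lies in two top-dimensional cells of $G$ and in no facet of $G$, or it lies in one such cell and in one facet. In both cases the coefficient of $(F',G)$ is zero. If $G$ is a vertex, the coefficient of $(\emptyset,G)$ is one. Thus
\[
\partial\phi(\gamma)=\sum_{G\text{ vertex of }M}\phi(\emptyset,G).
\]
The right-hand side is the fundamental cycle of the boundary of $M^\circ$, which does not bound in $X\setminus\{0\}$. This is a contradiction.
\end{proof}

The second lemma deals with equality in \eqref{eq:new}. It adapts Seymour's linear-algebraic argument for two-coloring hypergraphs \cite{Sey74}.

\begin{lemma}\label{lem:pairs}
Let $\alpha$ satisfy \eqref{eq:new}, and let $S$ be a finite set partitioned into pairs. For each $i\ge2$, let $\calB_i$ be a family of disjoint subsets of $S$ of size $2\alpha_i+2$, called blocks. Then one element can be chosen from each pair so that every block has both a chosen and an unchosen element.
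\end{lemma}

\begin{proof}
We use induction on $|S|$, the empty case being trivial. Consider the equations stating that $\xi\in\RR^S$ sums to zero on every pair and on every block. Their number is at most $|S|/2+\sum_{i\ge2}|S|/(2\alpha_i+2)\le|S|$. If it equals $|S|$, then $\calB_2$ partitions $S$, so its equations have the same sum as those of the pairs. In either case there is a solution $\xi\ne0$. Its support is a union of pairs, and from each of them we choose the positive element. Every block that meets the support contains both signs and is therefore satisfied. Delete the support and these blocks, and apply the induction hypothesis.
\end{proof}

The third lemma is the core of the argument and holds for arbitrary costs. Given an integral $U'\ge I$, let $T'$ be the set of units for the bounds $I$ and $U'$, and put
\[
P=\{z\in[0,1]^{T'}:(Ax(z))_g=m_g\text{ for all }g\in N_1\},\qquad \pi(z)=((Ax(z))_v)_{v\in N}.
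\]
Then $\pi(P)=M(U')$. Each unit occurs in exactly one equation of $P$, so the vertices of $P$ are integral. The \emph{fiber} of $z\in P$ is the set of $z'\in P$ with $\pi(z')=\pi(z)$.

\begin{lemma}\label{lem:core}
Let $\alpha$ satisfy \eqref{eq:new}, and suppose that $M=M(U')$ contains $m$ and satisfies (R1). For every $c\in\RR^{T'}$ there is an integral $z\in P$ with $\pi(z)\in B_\alpha$ that minimizes $\langle c,\cdot\rangle$ over its fiber.
\end{lemma}

\begin{proof}
\noindent\textbf{The subdivision.}
There are finitely many integral $z$, and each minimizes over its fiber for a closed set of costs. It thus suffices to treat a dense set of costs. An edge of a fiber is parallel to the one-dimensional kernel of some set of columns of the constraint matrix, so only finitely many edge directions occur among all fibers. We assume that $c$ is orthogonal to none of them. Then every fiber has a unique minimizer.

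By duality, $z$ is the minimizer of its fiber if and only if it minimizes $\langle c,z\rangle-\langle\Lambda,\pi(z)\rangle$ over $P$ for some $\Lambda\in\RR^N$. The minimizers therefore form a union of faces of $P$, which $\pi$ maps bijectively onto $M$. The images of the faces in this union form a subdivision $\calK$ of $M$ with integral vertices.

\medskip
\noindent\textbf{The labels.}
Let $\one_v$ be the unit vector of $v\in N_i$, $i\geq 2$. Give a vertex $w$ of $\calK$ the label $\one_v$ if $w_v\ge m_v+\alpha_i+1$, and the label $-\one_v$ if $w_v\le m_v-\alpha_i-1$. Take $F$ and $G$ from Lemma \ref{lem:sperner}, and let $Q$ be the face of $P$ formed by the minimizers above $F$. We will find the required $z$ among the vertices of $Q$.

Call a unit \emph{free} if its value is not constant on $Q$. The other units are fixed to $0$ or $1$. Let $\Gamma$ be the set of districts with a free unit. A district $g\in\Gamma$ has $k_g$ free units, whose values sum to an integer $r_g$ with $1\le r_g\le k_g-1$. These sums and the bounds $0$ and $1$ are the only constraints on the free units in $Q$. Hence
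\[
p:=\dim F=\dim Q=\sum_{g\in\Gamma}(k_g-1).
\]
For $v\in N_i$, let $f_v$ be the number of free units through $v$, and let $b_v$ be the contribution of $I$ and of the fixed units to the marginal of $v$. On $Q$ we have $b_v\le\pi(z)_v\le b_v+f_v$, and so
\begin{equation}\label{eq:labels}
-\one_v\in L(F)\ \Longrightarrow\ m_v-b_v\ge\alpha_i+1,\qquad
\one_v\in L(F)\ \Longrightarrow\ b_v+f_v-m_v\ge\alpha_i+1.
\end{equation}

By (R1), $\calN(G)=\prod_{i\ge2}\calN_i$, where $\calN_i$ is a normal cone of $M_i$. Let $L_i$ be the set of labels of $F$ in dimension $i$. The subspace $C(F,G)$ is the product of the cones $C_i=\cone L_i+\calN_i$, so each $C_i$ is a subspace. By Lemma \ref{lem:sperner}, the numbers $j_i=\dim C_i-\dim\calN_i$ satisfy
\begin{equation}\label{eq:sum}
\sum_{i=2}^d j_i=p.
\end{equation}

\medskip
\noindent\textbf{The count.}
Fix $i\ge2$. We claim that $(\alpha_i+1)j_i\le p$.

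Since $C_i$ is a subspace, it contains the negative of the sum of the vectors in $L_i$. Hence there is $u\in\calN_i$ such that $-u$ is a combination of all vectors of $L_i$ with strictly positive coefficients. Partition $N_i$ into $S^+$, $S^-$, and $S^0$ according to the sign of $u_v$. Then $-\one_v\in L_i$ for $v\in S^+$, and $\one_v\in L_i$ for $v\in S^-$. An element of $S^0$ has either both of its labels in $L_i$ or neither. Let $W\subseteq S^0$ consist of those with both. We have $C_i=\spn L_i+\spn\calN_i$, and $u$ belongs to both spans. Therefore
\begin{equation}\label{eq:dim}
j_i\le|S^+|+|S^-|+|W|,\qquad\text{with strict inequality if }u\ne0.
\end{equation}

Give the unit $(e,t)$ the weight $u_{e_i}$, and fix $z$ in the relative interior of $Q$. Since $\pi(z)\in G$, the point $z$ has maximum weight in $P$. A point of $P$ has maximum weight if and only if, within each district, every unit of positive value weighs at least as much as every unit of value less than one. This has two consequences. First, the free units of a district all have the same weight, and we partition $\Gamma$ into $\Gamma^+$, $\Gamma^-$, and $\Gamma^0$ according to its sign. Second, $z$ keeps maximum weight when a nondecreasing function is applied to the weights. In particular, $z$ maximizes the total marginal of $S^+$ and minimizes that of $S^-$. As $m\in M$, it follows that
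\[
\sum_{v\in S^+}\pi(z)_v\ge\sum_{v\in S^+}m_v\qquad\text{and}\qquad\sum_{v\in S^-}\pi(z)_v\le\sum_{v\in S^-}m_v.
\]
Together with \eqref{eq:labels}, this gives
\begin{align*}
(\alpha_i+1)|S^+|&\le\sum_{v\in S^+}\big(\pi(z)_v-b_v\big)=\sum_{g\in\Gamma^+}r_g,\\
(\alpha_i+1)|S^-|&\le\sum_{v\in S^-}\big(b_v+f_v-\pi(z)_v\big)=\sum_{g\in\Gamma^-}(k_g-r_g),\\
(\alpha_i+1)|W|&\le\sum_{v\in W}f_v/2\le\sum_{g\in\Gamma^0}k_g/2.
\end{align*}
Each of $r_g$, $k_g-r_g$, and $k_g/2$ is at most $k_g-1$. Adding the three lines and using \eqref{eq:dim} proves the claim.

If equality holds in the claim, then $u=0$ by \eqref{eq:dim}. In that case $\Gamma^0=\Gamma$, and $W$ contains every element of $N_i$ with a label in $L_i$. Equality then also forces $k_g=2$ for all $g\in\Gamma$ and $f_v=2\alpha_i+2$ for all $v\in W$.

\medskip
\noindent\textbf{The vertex.}
By \eqref{eq:sum}, the claim, and \eqref{eq:new},
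\[
p=\sum_{i=2}^d j_i\le\sum_{i=2}^d\frac{p}{\alpha_i+1}\le p.
\]
So equality holds in the claim for every $i$. The free units, if there are any, thus come in pairs, and the vertices of $Q$ are obtained by choosing one unit from each pair. If $v\in N_i$ has a label in $L(F)$, then it has both and $f_v=2\alpha_i+2$, so \eqref{eq:labels} gives $b_v=m_v-\alpha_i-1$. Apply Lemma \ref{lem:pairs}, with the free units through each such $v$ as a block. We obtain a vertex $z$ of $Q$ that uses between $1$ and $2\alpha_i+1$ units of this block, so that $|\pi(z)_v-m_v|\le\alpha_i$. An element with no label in $L(F)$ satisfies this inequality at every vertex of $Q$. Hence $\pi(z)\in B_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $U'$ satisfy (R1) and (R2). We have $T\subseteq T'$, and $m\in M(U')$ by feasibility. For each $K\in\NN$, apply Lemma \ref{lem:core} with cost $\log(t/\calV_e)$ on the units $(e,t)\in T$ and cost $K$ on the units of $T'\setminus T$. Some integral $z$ is returned for infinitely many $K$. By (R2), the vector $y=\pi(z)$ lies in $M(U)$. The fiber of $z$ thus contains a point supported on $T$, whose cost does not depend on $K$. It follows that $z$ is supported on $T$ as well, and so it is optimal for $\LP(y)$. By Lemma \ref{lem:dual}, $x(z)$ is proportional. Its district marginals are exact, and $y\in B_\alpha$.
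\end{proof}

For positive instances, the theorem improves on \eqref{eq:old} even when no dimension was required to be exact.

\begin{corollary}\label{cor:free}
Let $\alpha\in\NN^d$ satisfy \eqref{eq:old}, and let $\alpha'$ be obtained by replacing a smallest entry of $\alpha$ by zero. Then every feasible positive instance has an $\alpha'$-approximate proportional apportionment.
\end{corollary}

\begin{proof}
Order the dimensions so that the replaced entry is $\alpha_1$. Theorem \ref{thm:main} applies, because
\[
\sum_{i=2}^d\frac1{\alpha_i+1}\le\frac{\alpha_1+2}{\alpha_1+1}\sum_{i=2}^d\frac1{\alpha_i+2}\le\frac{\alpha_1+2}{\alpha_1+1}\Big(1-\frac1{\alpha_1+2}\Big)=1.\qedhere
\]
\end{proof}

\subsection{Optimal Deviations in Three Dimensions}\label{sec:three}

We can now describe all guarantees that are possible for positive instances when $d=3$. The new part is sufficiency. Necessity follows from a simple example in the spirit of the nonexistence result of \cite{CCV22}, and we claim no novelty for it.

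\begin{theorem}\label{thm:three}
Let $\alpha\in\NN^3$. Every feasible positive instance with $d=3$ has an $\alpha$-approximate proportional apportionment if and only if at most one entry of $\alpha$ is zero.
\end{theorem}

\begin{proof}
If at most one entry is zero, then $\alpha\ge(0,1,1)$ after reordering the dimensions, and Theorem \ref{thm:main} applies.

For the converse, let $\alpha=(0,0,K)$ and $n=2K+2$. Let $N_1$ and $N_2$ be copies of $\ZZ/n\ZZ$ with all marginals equal to one. Let $N_3=\{\mathsf f,\mathsf m\}$ have both marginals equal to $n/2$, and let $H=n$, $I_e=0$, and $U_e=H$. The tuples $(j,j,\mathsf f)$ and $(j,j+1,\mathsf m)$ have two votes each, and all other tuples have one vote. The first units of the tuples with two votes cost $-\log2$, and we call them \emph{cheap}. All other units have nonnegative cost.

Suppose that $x$ is proportional, is exact on $N_1$ and $N_2$, and gives $s$ seats to $\mathsf m$. Putting $s/n$ on each cheap unit of $\mathsf m$ and $1-s/n$ on each cheap unit of $\mathsf f$ gives a solution of $\LP(Ax)$ of cost $-n\log2$. By Lemma \ref{lem:dual}, all $n$ units used by $x$ are cheap. The cheap units form a single cycle of length $2n$ on $N_1\cup N_2$, and $x$ is one of its two perfect matchings. Hence $s\in\{0,n\}$, and the deviation in the third dimension is $K+1$.
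\end{proof}

\subsection{Arbitrary Feasible Instances}\label{sec:all}

The next result uses only the feasibility hypothesis of \cite[Theorem 2]{CCDV24}. Part (a) adds one equation and an integrality observation to the rounding procedure of \cite{CCV22}. Part (b) switches an alternating cycle partway, as in Yuster's work on almost exact matchings \cite{Yus12}.

\begin{theorem}\label{thm:all}
Consider a feasible instance.
\begin{itemize}
\item[(a)] If $\alpha\in\NN^d$ satisfies \eqref{eq:old}, there is an $\alpha$-approximate proportional apportionment with exactly $H$ seats.
\item[(b)] If $d=3$ and $|N_3|=2$, there is a $(1,0,0)$-approximate proportional apportionment in which at most two elements of $N_1$ miss their marginals. The same holds with the first two dimensions exchanged.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Start with an optimal solution $z$ of $\LP(m)$. Let $S$ be the current set of units with fractional value. Call $v\in N_i$ \emph{active} if at least $\alpha_i+2$ units of $S$ pass through it. While $S\ne\emptyset$, we take a nonzero $\xi\in\RR^S$ that sums to zero on $S$ and on the units through each active element. We move $z$ along $\xi$ until another unit becomes integral. This keeps the house size and the marginals of the active elements exact.

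To see that $\xi$ exists, let $N_i$ have $a_i$ active elements, and let $s_i$ units of $S$ pass through them. Then $a_i\le s_i/(\alpha_i+2)$. The values of the other $|S|-s_i$ units of $S$ sum to an integer, so $s_i=|S|$ or $s_i\le|S|-2$. If the latter holds for all $i$, there are at most $(|S|-2)+1$ equations. Otherwise, the equation for the sum over $S$ is redundant, and there are $\sum_i a_i\le|S|$ others. If $\sum_i a_i=|S|$, then $s_i=|S|$ for all $i$, and the equations of dimensions $1$ and $2$ have the same sum. In every case the rank is less than $|S|$.

When $v\in N_i$ is inactive for the first time, its marginal is exact and at most $\alpha_i+1$ fractional units pass through it. Each of them changes by less than one from then on. The final deviation is an integer, so it is at most $\alpha_i$. Proportionality follows from Lemma \ref{lem:dual}.

(b) Let $z$ be an optimal vertex of $\LP(m)$, and assume that it is not integral, as otherwise we are done. View the fractional units as the edges of a bipartite multigraph on $N_1\cup N_2$. No node has degree one, since the marginals are integers. The third dimension adds at most one independent equation. As $z$ is a vertex, the vectors on these edges that sum to zero at every node form a space of dimension at most one. The edges therefore form a single cycle, possibly of length two.

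Write its edges in order as $a_1,b_1,\dots,a_n,b_n$, where $a_j$ and $b_j$ meet in $N_2$, and $b_j$ and $a_{j+1}$ meet in $N_1$, with indices modulo $n$. For $0\le k\le n$, let $z^k$ be the rounding of $z$ that uses exactly the edges $b_1,\dots,b_k,a_{k+1},\dots,a_n$ of the cycle. Each $z^k$ is exact on $N_2$. On $N_1$, it is either exact or has one surplus seat at one element and one missing seat at another. Consecutive edges have values summing to one in $z$, so $z$ is a convex combination of $z^0$ and $z^n$. Fix $v\in N_3$. Then $m_v$ lies between the marginals of $v$ under $z^0$ and $z^n$, and this marginal changes by at most one from $z^k$ to $z^{k+1}$. Some $z^k$ is thus exact at $v$, and hence on $N_3$. Lemma \ref{lem:dual} completes the proof.
\end{proof}

\section{Consequences for the Apportionment Methods}

The four $3$-proportional methods of \cite{CCDV24} keep the list marginals exact. Their guarantee allows a deviation of one seat in every district and of four seats in each gender. By Theorem \ref{thm:all}(b), whenever the relaxation is feasible, both lists and genders can be exact at the cost of moving at most one seat between two districts. Thresholds and plurality constraints are covered, as they only affect the marginals and the bounds.

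Theorem \ref{thm:main} is relevant when the third dimension has more than two groups, or when a fourth dimension is added. Plurality constraints are lower bounds, and excluding a list from further seats amounts to setting $U_e=I_e$ on its tuples. Both preserve the structure in Lemma \ref{lem:regular}(a). Table \ref{tab:summary} compares the guarantees.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Instances & From condition \eqref{eq:old} & This paper\\
\midrule
$d=3$, $|N_3|=2$, feasible & $(1,1,1)$, $(2,0,2)$, $(1,0,4)$ & $(1,0,0)$\\
$d=3$, regular & $(1,1,1)$, $(0,2,2)$, $(0,1,4)$ & $(0,1,1)$\\
$d=4$, regular & $(2,2,2,2)$, $(0,4,4,4)$, $(0,1,10,10)$ & $(0,2,2,2)$, $(0,1,3,3)$\\
any $d$, regular & $(0,2d-4,\dots,2d-4)$ & $(0,d-2,\dots,d-2)$\\
\bottomrule
\end{tabular}
\caption{Some deviation vectors that can be guaranteed.}
\label{tab:summary}
\end{table}

\section{Discussion}

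Proportionality asks only that suitable multipliers exist, and they need not be those of the relaxation at the prescribed marginals. Using this freedom gives smaller deviations on regular instances, and optimal ones on positive instances in three dimensions.

Three questions remain open. The first is whether $(0,1,1)$ can be guaranteed for every feasible instance. By taking $U_e\le I_e+1$, this includes a pure rounding problem on tripartite hypergraphs, which our argument does not settle. The second is whether the apportionment of Theorem \ref{thm:main} can be found in polynomial time. The constructions in Theorem \ref{thm:all} are efficient given an optimal vertex of the relaxation, but Lemma \ref{lem:sperner} only asserts existence. The third is to determine the optimal deviations for positive instances with $d=4$, where we do not know whether $(1,1,1,1)$ suffices.

\end{document}
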